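# The Exact Order of System Interpolation for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time linear system is an $N$-th order interpolator of a discrete-time one if it can pass through every input-state trajectory of the latter along a piecewise polynomial trajectory of degree at most $N$. Pirastehzad and Besselink characterized this property by a subspace inclusion whose size grows with $N$. We solve the problem in closed form, allowing in addition $q$ polynomial pieces per sampling interval and inputs of class $C^r$. Interpolation is possible if and only if $q(N-\mu-r)\ge\mu+1$, where $\mu$ is the controllability index, and two explicit conditions on the uncontrollable dynamics hold. For one piece per interval, we describe the realizable transitions at every order by two Padé approximants of the exponential. We then treat systems with outputs and different state dimensions. Here we obtain a criterion that, for all but finitely many sampling times, is sufficient in general and also necessary for single-input systems. Finally, for sampling times at most one and nilpotent uncontrollable dynamics, we determine the least inter-sample excursion up to a factor that depends only on the continuous-time system.

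## I. Introduction

Controllers for complex specifications are often designed in layers. A plan is computed for a discrete-time model, and a lower layer makes the continuous-time plant follow it. This is justified only if the plant can reproduce the plans of the model, which calls for a comparison of systems on different time axes.

Pirastehzad and Besselink [1] formalized this comparison as *system interpolation*. Their main result [1, Theorem 1] decides it for a given order $N$, sampling time $\tau$, and pair of systems with $n$ states and $m$ inputs. The test is an inclusion in the image of a matrix of size $((N+2)n+m)\times N(n+m)$, built from Gauss–Radau nodes. It does not say whether some order succeeds, which order is the least, or how the answer depends on $\tau$ and on the model. We answer these questions for a larger class of interpolants.

### A. Related Works

Simulation relations compare systems within one time domain [2], [3]. Across time domains, the closest work is [1], whose definition we extend.

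Polynomial steering between two states is classical. For controllable systems, Ailon and Langholz [4] showed that degree $2(n-\operatorname{rank}B)+1$ suffices. Zubova, Raetskaya, and Chung [5] lowered this to about twice the controllability index. Problems with checkpoints and prescribed input values are treated in [6], [7]. For a controllable system with $q=1$ and $r=0$, the sufficiency part of Theorem 1 is essentially such a steering result, applied to the system with an integrator at each input. We do not claim that case as new. A lower bound for system interpolation needs a different argument, since only the transitions of one given model have to be realized.

Our tools are standard. We use the Brunovský form [8], [9] and Hermite interpolation of flat outputs [10]. We also use zero counting for splines [11], [12] and the Hermite–Obreshkov identities associated with Padé approximants [13]. Switching the input several times per sample, with rates governed by controllability indices, comes from multirate control [14]. The weights in Theorem 4 are those of the fast-control estimates of Seidman and Yong [15], [16].

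### B. Contributions

First, we replace the test of [1] by three explicit conditions, which hold without any controllability assumption and cover $q$ pieces and $C^r$ inputs (Theorem 1). They give the least order exactly. For a controllable plant, they show that interpolation depends neither on the model nor on the sampling time.

Second, we determine which individual transitions a single polynomial piece of degree at most $N$ can realize (Theorem 2). This includes the orders below the steering bounds of [4], [5], and it applies to nonlinear, implicit, or constrained discrete-time models.

Third, we compare systems through outputs. Outside a finite set of sampling times, we give a sufficient order, which is exact for one input (Theorem 3). For $q=1$ and $r=0$, we also give a finite test for any number of inputs and every sampling time (Proposition 1).

Fourth, we list all admissible discretizations (Corollary 1) and bound their inter-sample excursion from both sides for $\tau\le1$ (Theorem 4).

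Section II states the problem and Section III collects the tools. Sections IV and V treat states and outputs, respectively. Section VI concerns discretization and control synthesis, Section VII gives an example, and Section VIII concludes.

### C. Notation

We write $[\![a,b]\!]$ for an integer interval and $\mathbb P_N^k$ for the $\mathbb R^k$-valued polynomials of degree at most $N$. We let $D=\mathrm d/\mathrm dt$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|_\infty$, and $\operatorname d(x,\mathcal V)$ is the distance from $x$ to a subspace $\mathcal V$. Derivatives at endpoints are one-sided.

## II. Problem Statement

Consider the systems
$$
\Sigma_c:\ \dot x_c=A_cx_c+B_cu_c,\qquad \Sigma_d:\ x_d(i+1)=A_dx_d(i)+B_du_d(i),
$$
with states in $\mathbb R^n$ and inputs in $\mathbb R^m$, where $m\ge1$. Fix a sampling time $\tau>0$ and integers $N\ge1$, $q\ge1$, $r\ge0$.

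**Definition 1.** A solution $(x_c,u_c)$ of $\Sigma_c$ on $[0,\ell\tau]$ is an *$(N,q,r)$-trajectory* if $u_c$ is of class $C^r$ and $(x_c,u_c)$ is a polynomial of degree at most $N$ on each interval $[k\tau/q,(k+1)\tau/q]$.

The system $\Sigma_c$ is an *$(N,q,r)$-interpolator* of $\Sigma_d$ if, for every $\ell\ge1$, every $x_d(0)$, and every $u_d:[\![0,\ell]\!]\to\mathbb R^m$, some $(N,q,r)$-trajectory satisfies
$$
x_c(i\tau)=x_d(i),\qquad u_c(i\tau)=u_d(i),\qquad i\in[\![0,\ell]\!].
$$

The $N$-th order interpolators of [1, Definition 2] are exactly the $(N,1,0)$-interpolators.

We will characterize Definition 1 in terms of the subspaces
$$
\mathcal R_0=\{0\},\qquad \mathcal R_k=\operatorname{Im}\begin{bmatrix}B_c&A_cB_c&\cdots&A_c^{k-1}B_c\end{bmatrix},\qquad \mathcal R=\mathcal R_n,
$$
and the indices
$$
\mu=\min\{k\ge0\mid\mathcal R_k=\mathcal R\},\qquad \nu=\inf\{k\ge0\mid\operatorname{Im}A_c^k\subset\mathcal R\}.
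$$
A controllable system has $\nu=0$. If all uncontrollable eigenvalues are zero, then $\nu\le n$. Otherwise $\nu=\infty$.

## III. Integrator Chains and Splines

We recall the Brunovský form of a possibly uncontrollable pair [8], [9, Chapter 6]. There are integers $\mu=\mu_1\ge\dots\ge\mu_m\ge0$, linear state coordinates $\bar x$ and $\zeta_{j,g}$ with $1\le g\le\mu_j$, and new inputs $(\zeta_{j,0})_{j=1}^m=Kx_c+Gu_c$ with $G$ invertible, in which $\Sigma_c$ reads
$$
\dot{\bar x}=\bar A\bar x,\qquad \dot\zeta_{j,g}=\zeta_{j,g-1}\quad(1\le g\le\mu_j).\tag{1}
$$
We call $g$ the *level* of $\zeta_{j,g}$. With $z_j=\zeta_{j,\mu_j}$, we have $\zeta_{j,g}=z_j^{(\mu_j-g)}$. Feedback does not change the subspaces $\mathcal R_k$, so
$$
\mathcal R_k=\{\bar x=0,\ \zeta_{j,g}=0\text{ whenever }g>k\}.\tag{2}
$$
In particular, $\bar A$ represents the map induced by $A_c$ on $\mathbb R^n/\mathcal R$.

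**Lemma 1.** *The $(N,q,r)$-trajectories correspond bijectively to the tuples $(\bar x(0),z_1,\dots,z_m)$ in which $\bar A^{N+1}\bar x(0)=0$ and each $z_j$ is of class $C^{\mu_j+r}$ and is a polynomial of degree at most $N$ on every $[k\tau/q,(k+1)\tau/q]$.*

*Proof.* The change of coordinates is constant and invertible, so it preserves degrees. In either set of coordinates, a $C^r$ input produces a $C^{r+1}$ state. Hence $u_c$ is $C^r$ if and only if all $\zeta_{j,0}$ are. Finally, $e^{t\bar A}\bar x(0)$ is a polynomial of degree at most $N$ on an interval if and only if $\bar A^{N+1}\bar x(0)=0$. ∎

The next two lemmas are versions of classical spline results [11], [12], which we prove for completeness. For $1\le d\le N$, let $\mathcal H_d$ be the space of $C^{N-d}$ functions on $(-\infty,1]$ that vanish for $t\le0$ and are polynomials of degree at most $N$ on each $[k/q,(k+1)/q]$. It has dimension $qd$, with basis
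$$
(t-k/q)_+^{N-i},\qquad k\in[\![0,q-1]\!],\quad i\in[\![0,d-1]\!].
$$

**Lemma 2.** *If $I\subset[\![0,N]\!]$ has at most $qd$ elements, then the functionals $h\mapsto h^{(i)}(1)$, $i\in I$, are linearly independent on $\mathcal H_d$.*

*Proof.* Suppose that $\sum_{i\in I}c_ih^{(i)}(1)=0$ on $\mathcal H_d$. The value of this functional on $(t-\xi)^N$ is $\phi(1-\xi)$, where
$$
\phi(s)=\sum_{i\in I}c_i\frac{N!}{(N-i)!}s^{N-i}.
$$
Differentiating in $\xi$ shows that $\phi$ vanishes to order $d$ at each of the $q$ positive points $1-k/q$. By Descartes' rule of signs, a nonzero polynomial with at most $qd$ terms has fewer than $qd$ positive zeros, counted with multiplicity. Hence $\phi=0$. ∎

**Lemma 3.** *Let $0\le\sigma<N$, and let $z$ be a $C^\sigma$ function on a compact interval, consisting of $S$ polynomial pieces of degree at most $N$. Let $t_0<\dots<t_p$ be such that $z\not\equiv0$ on each $[t_i,t_{i+1}]$. If $z,\dots,z^{(k_i-1)}$ vanish at $t_i$, with weights $1\le k_i\le\sigma+1$, then*
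$$
\sum_i k_i\le\sigma+S(N-\sigma).
$$

*Proof.* We use induction on $\sigma$. If $\sigma=0$, a closed piece contains at most $N$ of the points when its polynomial is nonzero, and at most one otherwise.

If $\sigma\ge1$, let $\eta_i\in(t_i,t_{i+1})$ maximize $|z|$ on $[t_i,t_{i+1}]$. Give each $\eta_i$ weight $1$ and each $t_i$ weight $k_i-1$, discarding points of weight zero. These points satisfy the hypotheses for $\dot z$, because $z$ is nonconstant on both $[t_i,\eta_i]$ and $[\eta_i,t_{i+1}]$. Their total weight is $\sum_ik_i-1$, which by induction is at most $\sigma-1+S(N-\sigma)$. ∎

## IV. System Interpolation

We can now state the main result.

**Theorem 1.** *The system $\Sigma_c$ is an $(N,q,r)$-interpolator of $\Sigma_d$ if and only if*
$$
q(N-\mu-r)\ge\mu+1,\tag{3a}
$$
$$
\operatorname{Im}A_c^{N+1}\subset\mathcal R,\tag{3b}
$$
$$
\operatorname{Im}\begin{bmatrix}A_d-e^{\tau A_c}&B_d\end{bmatrix}\subset\mathcal R.\tag{3c}
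$$
*In particular, the subspace inclusion of [1, Theorem 1] holds if and only if (3c) holds and $N\ge\max\{2\mu+1,\nu-1\}$.*

*Proof.* We begin with necessity. The initial state is arbitrary, so Lemma 1 gives $\bar A^{N+1}=0$, which is (3b). Every solution satisfies $x_c(\tau)-e^{\tau A_c}x_c(0)\in\mathcal R$, which gives (3c).

To prove (3a), put $\sigma=\mu+r$ and $\ell=r+1$. Take $x_d(0)=0$ and $u_d(i)=0$ for $i<\ell$, and let $Gu_d(\ell)$ be the first unit vector. Whatever $A_d$ and $B_d$ are, $x_d(i)=0$ for all $i\le\ell$. An interpolating trajectory therefore yields $z=z_1\in C^\sigma$ such that:

- the derivatives of $z$ of order at most $\mu$ vanish at $0,\tau,\dots,(\ell-1)\tau$;
- those of order less than $\mu$ vanish at $\ell\tau$, while $z^{(\mu)}(\ell\tau)=1$.

If $N\le\sigma$, then $z$ is a single nonzero polynomial of degree at most $N$. It has at least $(r+1)(\mu+1)>\sigma$ zeros counted with multiplicity, which is impossible. Thus $N>\sigma$.

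Let $a\ge0$ be the least integer such that $z\not\equiv0$ on $[i\tau,(i+1)\tau]$ for every $a\le i<\ell$. Then $p=\ell-a\ge1$. We apply Lemma 3 on $[a\tau,\ell\tau]$, which has $pq$ pieces, to the sampling instants (omitting $\ell\tau$ if $\mu=0$).

If $a>0$, then $z$ vanishes on the preceding sampling interval, so $a\tau$ can be given weight $\sigma+1$. This yields
$$
p(\mu+1)+r+\mu\le\sigma+pq(N-\sigma),
$$
which is (3a). If $a=0$, then $p=r+1$ and $p(\mu+1)+\mu\le\sigma+pq(N-\sigma)$. This rearranges to
$$
(r+1)\big(\mu+1-q(N-\sigma)\big)\le r.
$$
The second factor is an integer, so it is nonpositive, and (3a) follows again.

For sufficiency, put $d=N-\mu-r\ge1$ and fix a trajectory of $\Sigma_d$. Let $\bar x(0)$ be the $\bar x$-coordinate of $x_d(0)$. By (3c), $e^{t\bar A}\bar x(0)$ has the required value at every sampling instant. By (3b), it is admissible in Lemma 1. It remains to construct each $z_j$ with prescribed derivatives of orders $0,\dots,\mu_j$ at all sampling instants.

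On $t\le0$, let $z_j$ be the polynomial of degree at most $\mu_j$ with the prescribed derivatives at $0$. Suppose that $z_j$ has been defined up to $i\tau$. Continue its last polynomial piece over $[i\tau,(i+1)\tau]$ and add $h(t/\tau-i)$, where $h\in\mathcal H_d$. The result is of class $C^{N-d}=C^{\mu+r}$. Since $qd\ge\mu_j+1$, Lemma 2 lets us choose $h$ so that the derivatives at $(i+1)\tau$ are the prescribed ones. Induction on $i$ and Lemma 1 complete the proof. ∎

**Remark 1.** The necessity proof uses only the number of pieces in each sampling interval. Hence (3a) cannot be relaxed by moving the breakpoints inside the sampling intervals, even if they are chosen with knowledge of the entire discrete-time trajectory. △

Below the threshold (3a), some transitions are still realizable. We next find all of them for $q=1$ and $r=0$. Recall from [13, Section IV.3] that the Padé polynomials
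$$
P_{a,b}(s)=\sum_{j=0}^a\frac{(a+b-j)!}{(a+b)!}\binom aj s^j,\qquad Q_{a,b}(s)=P_{b,a}(-s)
$$
satisfy $Q_{a,b}(s)e^s-P_{a,b}(s)=O(s^{a+b+1})$. Let $k_1=\lceil N/2\rceil$ and $k_2=\lfloor N/2\rfloor+1$, so that $k_1+k_2=N+1$. Define
$$
(P_1,Q_1)(s)=(P_{k_1,k_1},Q_{k_1,k_1})(\tau s),\qquad (P_2,Q_2)(s)=(P_{k_2,k_2-1},Q_{k_2,k_2-1})(\tau s).
$$
Both pairs satisfy $Q_\alpha(s)e^{\tau s}-P_\alpha(s)=O(s^{N+1})$. By Taylor's formula, every polynomial $w$ of degree at most $N$ therefore obeys
$$
(Q_\alpha(D)w)(\tau)=(P_\alpha(D)w)(0),\qquad\alpha=1,2.\tag{4}
$$
Moreover, $\Delta=P_2Q_1-P_1Q_2$ is not the zero polynomial, since its two terms have degrees $N+1$ and $N$. Lastly, we set
$$
w=\begin{bmatrix}x_c\\u_c\end{bmatrix},\qquad A=\begin{bmatrix}A_c&B_c\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_m\end{bmatrix}.
$$

**Theorem 2.** *Let $N\ge1$ and $w_0,w_1\in\mathbb R^{n+m}$. The system $\Sigma_c$ has a solution $w\in\mathbb P_N^{n+m}$ with $w(0)=w_0$ and $w(\tau)=w_1$ if and only if*
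$$
\begin{bmatrix}I_n&0\end{bmatrix}\big(Q_\alpha(A)w_1-P_\alpha(A)w_0\big)\in\mathcal R_{k_\alpha-1},\qquad\alpha=1,2.\tag{5}
$$

*Proof.* For a polynomial $F$, write $F[s,a]=(F(s)-F(a))/(s-a)$. Define linear functionals $\rho_{\alpha,j}$ on $\mathbb P_N^1$ by the following identity in $a$:
$$
\sum_{j=0}^{k_\alpha-1}a^j\rho_{\alpha,j}(f)=(P_\alpha[D,a]f)(0)-(Q_\alpha[D,a]f)(\tau).
$$
They act componentwise on vector polynomials. Let $M$ be a square matrix, let $w$ have degree at most $N$, and put $f=\dot w-Mw$. Since $D$ commutes with $M$, we have $F(D)w-F(M)w=F[D,M]f$. Thus (4) gives
$$
Q_\alpha(M)w(\tau)-P_\alpha(M)w(0)=\sum_{j=0}^{k_\alpha-1}M^j\rho_{\alpha,j}(f).\tag{6}
$$

We claim that the $N+1$ functionals $\rho_{\alpha,j}$ form a basis of the dual of $\mathbb P_N^1$. Suppose that all of them vanish on $f$. For $a\ne0$, the polynomial $w=-\sum_{j=0}^Na^{-j-1}f^{(j)}$ solves $\dot w-aw=f$. Applying (6) with $M=a$ for both values of $\alpha$ yields $\Delta(a)w(0)=0$. Hence $\sum_ja^{-j-1}f^{(j)}(0)=0$ for infinitely many $a$. So $f=0$, which proves the claim.

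Now consider the linear map $\Lambda:\mathbb R^{2(n+m)}\times\mathbb P_N^{n+m}\to\mathbb R^{2(n+m)}$ given by
$$
\Lambda(w_0,w_1,f)=\Big(Q_\alpha(A)w_1-P_\alpha(A)w_0-\sum_{j<k_\alpha}A^j\rho_{\alpha,j}(f)\Big)_{\alpha=1,2}.
$$
It is surjective by the claim, since $k_1,k_2\ge1$. Its kernel therefore has dimension $(N+1)(n+m)$. The map $w\mapsto(w(0),w(\tau),\dot w-Aw)$ is injective on $\mathbb P_N^{n+m}$, and by (6) its image lies in $\ker\Lambda$. Comparing dimensions, the image equals $\ker\Lambda$.

A polynomial $w\in\mathbb P_N^{n+m}$ solves $\Sigma_c$ exactly when $\dot w-Aw=B\omega$ for some $\omega\in\mathbb P_N^m$. The required solution thus exists if and only if $\Lambda(w_0,w_1,B\omega)=0$ for some $\omega$. By the claim, the vectors $\rho_{\alpha,j}(\omega)$ can be assigned independently. The two sums in $\Lambda$ therefore range independently over
$$
\operatorname{Im}\begin{bmatrix}B&\cdots&A^{k_\alpha-1}B\end{bmatrix}=\mathcal R_{k_\alpha-1}\times\mathbb R^m,
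$$
which gives (5). ∎

**Remark 2.** By concatenation, a sequence in $\mathbb R^{n+m}$ consists of the samples of an $(N,1,0)$-trajectory if and only if all consecutive pairs satisfy (5). It does not matter how the sequence was generated. For example, if $B_c$ is surjective and $N=2$, then (5) is the trapezoidal rule.

Theorem 2 also explains the threshold $2\mu+1$. Modulo $\mathcal R_{k_1-1}$, the next input enters the first condition through a nonzero multiple of $A_c^{k_1-1}B_c$. It drops out exactly when $k_1>\mu$. △

## V. Interpolation of Outputs

We now let $\Sigma_d$ have its own state dimension $n_d$. We compare the systems through outputs $y_c=C_cx_c$ and $y_d=C_dx_d$ of equal dimension.

**Definition 2.** The system $\Sigma_c$ is an *output $(N,q,r)$-interpolator* of $\Sigma_d$ if, for every $\ell\ge1$ and every trajectory of $\Sigma_d$ on $[\![0,\ell]\!]$, some $(N,q,r)$-trajectory satisfies $(y_c,u_c)(i\tau)=(y_d,u_d)(i)$ for all $i\in[\![0,\ell]\!]$. Its initial state may be chosen freely.

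Define
$$
\Gamma=\{g\ge1\mid C_c\mathcal R_g\ne C_c\mathcal R_{g-1}\},\qquad \gamma=|\Gamma|\le\min\{\mu,\operatorname{rank}C_c\}.
$$
Let $\Pi$ be a matrix with kernel $C_c\mathcal R$. For given $N$ and $\tau$, we call the systems *compatible* if:

- **(C1)** $\Pi C_dA_d^iB_d=0$ for $0\le i<n_d$;
- **(C2)** for each $\xi\in\mathbb R^{n_d}$, there is an $x$ with $A_c^{N+1}x\in\mathcal R$ and $\Pi C_dA_d^i\xi=\Pi C_ce^{i\tau A_c}x$ for $0\le i<n+n_d$.

By the Cayley–Hamilton theorem, these identities then hold for all $i\ge0$. Compatibility is automatic when $C_c\mathcal R$ is the whole output space.

**Theorem 3.** *Given $(A_c,B_c,C_c)$ and $(N,q,r)$, there is a finite set $\mathcal T$ such that the following hold for every sampling time $\tau\notin\mathcal T$ and every $\Sigma_d$.*

1. *If the systems are compatible and*
$$
q(N-\mu-r)\ge\gamma+1,\tag{7}
$$
*then $\Sigma_c$ is an output $(N,q,r)$-interpolator of $\Sigma_d$.*
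2. *If $\Sigma_c$ is an output $(N,q,r)$-interpolator of $\Sigma_d$, then the systems are compatible. If moreover $m=1$, then (7) holds.*

*Proof.* Put $d=N-\mu-r$. When $d\ge1$, associate with $h\in\mathcal H_d^m$ the trajectory given by $\bar x=0$ and $z_j(t)=\tau^{\mu_j}h_j(t/\tau)$. It satisfies
$$
\zeta_{j,g}(\tau)=\tau^gh_j^{(\mu_j-g)}(1).\tag{8}
$$
Let $E_\tau h=(y_c,u_c)(\tau)\in C_c\mathcal R\times\mathbb R^m$.

*Sufficiency.* Assume (7). We first show that $E_\tau$ is surjective for all but finitely many $\tau$. On $\{\bar x=0\}$, the map $\zeta\mapsto(y_c,u_c)$ sends the span of the coordinates of level at most $g$ onto $C_c\mathcal R_g\times\mathbb R^m$, by (2). Order the coordinates by increasing level, and choose a basis of $C_c\mathcal R\times\mathbb R^m$ in which this map has row echelon form. All pivots then have levels in $\{0\}\cup\Gamma$.

Divide each row of $E_\tau$ by $\tau^g$, where $g$ is the level of its pivot. By (8), the result $\tilde E_\tau$ is polynomial in $\tau$. At $\tau=0$, each row of the echelon form retains only its entries at the pivot level. These truncated rows keep their pivots and are thus independent. They act on the numbers $h_j^{(\mu_j-g)}(1)$ with $g\in\{0\}\cup\Gamma$ and $g\le\mu_j$, which are arbitrary by (7) and Lemma 2. So $\tilde E_0$ is surjective, and some maximal minor of $\tilde E_\tau$ is a nonzero polynomial. Let $\mathcal T$ be the set of its positive zeros.

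Fix $\tau\notin\mathcal T$ and a trajectory of $\Sigma_d$. Let $x$ correspond to $x_d(0)$ under (C2). Compatibility gives $y_d(i)-C_ce^{i\tau A_c}x\in C_c\mathcal R$ for all $i$. Choose $x_c(0)\in x+\mathcal R$ with $C_cx_c(0)=y_d(0)$, and let $u_c(0)=u_d(0)$. Then $\bar A^{N+1}\bar x(0)=0$.

Now proceed as in the proof of Theorem 1. After the last polynomial pieces are continued, the mismatch in $(y_c,u_c)$ at the next sampling instant lies in $C_c\mathcal R\times\mathbb R^m$. Since $E_\tau$ is surjective, a correction from $\mathcal H_d^m$ removes it.

*Necessity of compatibility.* Every $(N,q,r)$-trajectory satisfies $A_c^{N+1}x_c(0)\in\mathcal R$ and
$$
\Pi y_c(i\tau)=\Pi C_ce^{i\tau A_c}x_c(0).\tag{9}
$$
Taking $u_d=0$ gives (C2). Next take $x_d(0)=0$, $\ell=n+n_d$, and an input supported at $i=n$. Then (9) vanishes for $i<n$, and hence for all $i$ by the Cayley–Hamilton theorem. This gives (C1).

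*Necessity of (7).* Let $m=1$ and suppose that (7) fails. If $d\ge1$, apply the echelon argument to the map $h\mapsto y_c(\tau)$. There is one coordinate per level, and the pivot levels form the set $\Gamma$. Up to nonzero factors, the rescaled map at $\tau=0$ is $h\mapsto(h^{(\mu-g)}(1))_{g\in\Gamma}$. It is injective by Lemma 2, since $\dim\mathcal H_d=qd\le\gamma$. So $h\mapsto y_c(\tau)$ is injective for $\tau$ outside a finite set $\mathcal T$. If $d\le0$, let $\mathcal T=\emptyset$.

Fix $\tau\notin\mathcal T$ and put $\theta=(\bar x,z_1,\dots,z_1^{(\mu+r)})\in\mathbb R^{n+r+1}$. An $(N,q,r)$-trajectory with $\theta(0)=0$ and zero output samples must vanish identically. For $d\ge1$, this follows from injectivity, one sampling interval at a time. For $d\le0$, it holds because $z_1$ is a single polynomial of degree at most $\mu+r$.

Take $\ell=n+r+2$, $x_d(0)=0$, $u_d(i)=0$ for $i<\ell$, and $u_d(\ell)=1$. Then $y_d=0$ on $[\![0,\ell]\!]$. Suppose that a trajectory $w=(x_c,u_c)$ interpolates these data. The $\ell$ vectors $\theta(0),\dots,\theta((\ell-1)\tau)$ are dependent, so $\sum_{i=0}^kc_i\theta(i\tau)=0$ for some $k<\ell$ with $c_k=1$. The trajectory $\sum_{i=0}^kc_iw(t+i\tau)$ on $[0,(\ell-k)\tau]$ must then vanish. However, its input equals $1$ at the right endpoint, which is a contradiction. ∎

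For a minimal single-input single-output plant with $q=1$ and $r=0$, the least order is therefore $n+2$ for all but finitely many $\tau$. Matching the full state requires $2n+1$.

**Remark 3.** For several inputs, (7) need not be necessary. Consider $\ddot p_1=u_1-p_2$, $\dot p_2=u_2$, and $y_c=p_1$. For $q=1$ and $r=0$, (7) reads $N\ge4$. Yet every model with $C_d=0$ is interpolated at order $3$, by taking $p_1=0$ and a cubic Hermite interpolant for $p_2$. △

For $q=1$ and $r=0$, the cases left open by Theorem 3 are decided by the following extension of [1, Proposition 1].

**Proposition 1.** *Let $L=\dim\ker C_c$. For any $m$ and $\tau$, the system $\Sigma_c$ is an output $(N,1,0)$-interpolator of $\Sigma_d$ if and only if the requirement of Definition 2 holds for $\ell=L+1$.*

*Proof.* Call a sequence a *path* if its consecutive pairs satisfy (5), and let $H(x,u)=(C_cx,u)$. By Remark 2, Definition 2 asks for paths with prescribed values of $H$.

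Let $\mathcal F_j$ be the space of endpoints of $j$-step paths contained in $\ker H$. These spaces decrease, each determines the next, and $\dim\mathcal F_0=L$. Hence $\mathcal F_j=\mathcal F_L$ for $j\ge L$.

Suppose that the requirement holds for some $\ell\ge L+1$, and take a trajectory of $\Sigma_d$ on $[\![0,\ell+1]\!]$. There are paths $w$ and $w'$ that match it on $[\![0,\ell]\!]$ and $[\![1,\ell+1]\!]$, respectively. Then $w'_\ell-w_\ell\in\mathcal F_{\ell-1}=\mathcal F_\ell$, so this vector ends an $\ell$-step path $\delta$ in $\ker H$. The path $w+\delta$, followed by $w'_{\ell+1}$, matches the whole trajectory. Shorter horizons follow by restriction, and the converse is immediate. ∎

The paths with $L+1$ steps form a subspace given explicitly by (5). Proposition 1 is thus a subspace inclusion whose size does not depend on $N$.

## VI. Discretization and Control Synthesis

Theorem 1 immediately solves the discretization problem, which [1, Theorem 3] reduces to a linear equation.

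**Corollary 1.** *There is a model $\Sigma_d$ of which $\Sigma_c$ is an $(N,q,r)$-interpolator if and only if*
$$
N\ge\max\Big\{\mu+r+\Big\lceil\frac{\mu+1}{q}\Big\rceil,\ \nu-1\Big\}.
$$
*In that case, the admissible models are exactly those satisfying (3c). For $q=1$ and $r=0$, either no order works or the least one is $N^*=\max\{2\mu+1,\nu-1\}\le2n+1$.*

A controllable plant thus interpolates either all models or none. To choose among them, one must consider what happens between samples.

For a transition from $(x_0,u_0)$ to $(x_1,u_1)$, let $x_h$ be the response of $\Sigma_c$ from $x_0$ to the constant input $u_0$. Put
$$
f_0=A_cx_0+B_cu_0,\qquad \varepsilon=x_1-x_h(\tau).
$$
Under (3c), every transition of $\Sigma_d$ has $\varepsilon\in\mathcal R$. Define
$$
|\varepsilon|_\tau=\sum_{k=0}^{\mu-1}\tau^{-k}\operatorname d(\varepsilon,\mathcal R_k),\qquad \Theta=|\varepsilon|_\tau+\tau|f_0|+\tau|u_1-u_0|.
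$$
We measure the *excursion* of a solution on $[0,\tau]$ by $J=\|x_c-x_0\|_\infty+\tau\|u_c-u_0\|_\infty$.

**Theorem 4.** *Suppose that $\nu<\infty$. There is a constant $\kappa$, depending only on $(A_c,B_c)$, such that the following hold for all $\tau\in(0,1]$ and all transitions with $\varepsilon\in\mathcal R$.*

1. *Every solution with continuous input that realizes the transition satisfies $J\ge\Theta/\kappa$ and*
$$
|\varepsilon|_\tau\le\kappa\big(\|x_c-x_0\|_\infty+\tau|f_0|\big).\tag{10}
$$
2. *Some polynomial solution of degree at most $N^*$ realizes the transition with $J\le\kappa\Theta$.*

*Proof.* We write $\lesssim$ for inequality up to a factor that depends only on $(A_c,B_c)$.

For the first statement, let $\eta=x_c-x_h$. Then $\eta(0)=0$ and $\dot\eta=A_c\eta+B_c(u_c-u_0)$. Since $A_c\mathcal R_k+\operatorname{Im}B_c=\mathcal R_{k+1}$, we have
$$
\operatorname d(\eta(t),\mathcal R_{k+1})\le\|A_c\|\int_0^t\operatorname d(\eta(s),\mathcal R_k)\,\mathrm ds.
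$$
Iterating gives $\operatorname d(\varepsilon,\mathcal R_k)\le(\|A_c\|\tau)^k\|\eta\|_\infty/k!$, so $|\varepsilon|_\tau\lesssim\|\eta\|_\infty$. From $\dot x_h=e^{tA_c}f_0$ we get $\|x_h-x_0\|_\infty\lesssim\tau|f_0|$, and (10) follows. Furthermore,
$$
\tau f_0=x_1-x_0-\int_0^\tau\big(A_c(x_c-x_0)+B_c(u_c-u_0)\big)\,\mathrm dt,
$$
so $\tau|f_0|\lesssim J$. Together with (10) and $\tau|u_1-u_0|\le J$, this gives $\Theta\lesssim J$.

For the second statement, let $\hat z_j$ be the chain variables of the solution $(x_h,u_0)$, and let $T_j$ be the Taylor polynomial of $\hat z_j$ of degree $\mu_j$ at $0$. Since $\hat z_j^{(\mu_j+1)}$ is a component of $K\dot x_h$,
$$
\big\|(\hat z_j-T_j)^{(\mu_j-g)}\big\|_\infty\lesssim\tau^{g+1}|f_0|\le\tau^{g-1}\Theta,\qquad 0\le g\le\mu_j.\tag{11}
$$
A level-$g$ coordinate of $(\varepsilon,u_1-u_0)$ also has magnitude $\lesssim\tau^{g-1}\Theta$. Indeed, for $g\ge1$ it is a linear function of $\varepsilon$ that vanishes on $\mathcal R_{g-1}$, by (2). For $g=0$, its magnitude is $\lesssim|\varepsilon|+|u_1-u_0|\lesssim\Theta/\tau$.

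Let $\delta_{j,g}$ be the coordinate $\zeta_{j,g}$ of $(x_1,u_1)$ minus $T_j^{(\mu_j-g)}(\tau)$. The preceding estimates give $|\delta_{j,g}|\lesssim\tau^{g-1}\Theta$. Let $\chi_{j,g}\in\mathbb P^1_{2\mu_j+1}$ be the Hermite basis polynomial whose derivatives of order at most $\mu_j$ vanish at $0$ and $1$, except that $\chi_{j,g}^{(\mu_j-g)}(1)=1$. Define
$$
z_j(t)=T_j(t)+\sum_{g=0}^{\mu_j}\delta_{j,g}\,\tau^{\mu_j-g}\chi_{j,g}(t/\tau),
$$
and keep the $\bar x$-component of $x_h$.

By Lemma 1, this is a polynomial solution of degree at most $N^*$, and it realizes the transition. By (11) and the bound on $\delta_{j,g}$, its coordinates of any level $g$ differ from those of $(x_h,u_0)$ by $\lesssim\tau^{g-1}\Theta$. Hence $\|x_c-x_h\|_\infty\lesssim\Theta$ and $\tau\|u_c-u_0\|_\infty\lesssim\Theta$, so $J\lesssim\Theta$. ∎

Thus neither a higher order nor a nonpolynomial input reduces the excursion by more than a constant factor. The zero-order-hold model has $\varepsilon=0$, so it admits $J=O(\tau)$ on bounded data. Other admissible models can behave very differently.

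**Example 1.** Let $(A_c,B_c)$ be controllable, with $A_c$ invertible and $\mu\ge4$. By Theorem 1, the Euler model $A_d=I+\tau A_c$, $B_d=\tau B_c$ is interpolated at every order $N\ge2\mu+1$.

Take $u_0=u_1=0$ and choose $x_0$ with $A_c^2x_0\notin\mathcal R_{\mu-1}$. Then $\varepsilon=-\tfrac12\tau^2A_c^2x_0+O(\tau^3)$. By (10), there is a $c>0$ such that, for small $\tau$, every interpolant satisfies
$$
\|x_c-x_0\|_\infty\ge c\,\tau^{3-\mu}.
$$
This diverges as $\tau\to0$. The conclusion in [1, Examples 1 and 2] that fast sampling makes inter-sample violations small therefore needs a hypothesis on the model. △

## VII. Illustrative Example

We revisit the double integrator $\ddot p=u_c$ of [1, Section VII], for which $\mu=2$ and $\nu=0$. The order $N=5$ used there is the least possible, and at that order every pair $(A_d,B_d)$ is admissible. With $r=0$, two pieces per interval lower the least order to $4$, and three lower it to $3$. Each further continuous derivative of the input costs exactly one degree.

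For $N=4$ and one piece, Theorem 2 leaves the single condition
$$
p(\tau)-p(0)=\frac\tau2\big(\dot p(0)+\dot p(\tau)\big)+\frac{\tau^2}{12}\big(u_c(0)-u_c(\tau)\big).
$$
It constrains $u_c(\tau)$, which is why no model of the form $\Sigma_d$ is interpolated at this order.

The model computed in [1] for $\tau=0.2$ maps the rest state $(1,0)$ to $(0.699,0)$ under zero input. The unique quintic interpolant is
$$
p(t)=1-0.301\,(10s^3-15s^4+6s^5),\qquad s=t/\tau.
$$
Its peak input is $0.301\cdot10/(\sqrt3\,\tau^2)\approx43$, although both input samples are zero. Under the equally admissible zero-order-hold model, the plant stays at rest. The term $|\varepsilon|_\tau$ in Theorem 4 measures this difference.

## VIII. Conclusion

We characterized system interpolation in closed form, for any degree, any number of pieces per sample, and any input smoothness. We also described the transitions realizable by one polynomial piece, extended the comparison to outputs, and bounded the least excursion from both sides.

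Two questions remain. For several inputs, we have a sufficient order and, when $q=1$ and $r=0$, a finite test for output interpolation, but no formula for the least order. Also, for $r\ge1$ or partial state matching, our constructions are recursive, and we have not shown that they stay bounded uniformly in the horizon.
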